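# Depth-Independent Distortion for Constrained Distributed Facility Location via Correlated Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with private locations on the real line are split into groups, and $q\ge1$ facilities must be opened at distinct members of a multiset of candidate locations. Each agent pays her distance to the farthest facility. The decision is distributed along a tree: every group nominates $q$ locations, and every higher unit chooses among the nominations of its subunits. We study the Average-of-Average cost, in which each unit weighs its subunits equally, and randomized mechanisms whose lotteries may be correlated across units.

Our main result is a universally strategyproof mechanism with distortion $2$ on every tree whose root has at least three children, whatever its depth and shape. This is optimal even among mechanisms that see all reports and are only strategyproof in expectation. If the root has two children, we obtain $50/23$. In the usual two-stage model, distortion $2$ is attained for any number $k\ge2$ of groups by independent local lotteries whose draws are disclosed to the second stage. In contrast, for every fixed $q$, deterministic strategyproof mechanisms have distortion exponential in the depth on worst-case trees.

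**Keywords:** Facility location; Randomized mechanisms; Strategyproofness; Hierarchies; Distortion

## 1. Introduction

A planner who places public facilities usually learns where people live by asking them, and they may lie to draw the facilities closer. Procaccia and Tennenholtz [2] proposed to measure how well a social objective can be approximated, without payments, by mechanisms under which lying never helps.

In a *distributed* process the planner does not even see the reports. Local groups make nominations, and the decision is taken from these alone [3]. The basic question of the area is how much efficiency this costs, as measured by the *distortion*. Most work concerns two stages, but organizations often have more: departments report to faculties, faculties to campuses, and campuses to a university.

The loss is substantial when facilities are *constrained* to candidate locations. For one facility and the average cost, the best deterministic strategyproof ratio is $3$ in the centralized setting [9] and $7$ with two stages [4]. Xu, Liu, Fang and Voudouris [1] introduced the two-stage problem with two facilities and *max-variant cost*. For the Average-of-Average objective they proved a lower bound of $3$ and an upper bound of $7$. Their mechanisms take the $\alpha$-quantile in each group and then the $\beta$-quantile of the nominations, and they showed that no fixed pair $(\alpha,\beta)$ improves on $7$.

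In this paper we draw the quantiles at random, with a suitable correlation between units. Under a mild condition on the top level, the distributed process then has the same worst-case guarantee as the best centralized strategyproof mechanism, for any number of facilities and any number of stages.

### 1.1 Our Results

We describe an organization by a weighted tree whose leaves are the groups. The setting of [1] corresponds to height $1$, uniform weights and $q=2$. All results concern the Average-of-Average cost or its weighted version, and they are summarized in Table 1.

- **Two stages.** Each group independently draws a uniform quantile and discloses it together with its nomination. A suitable second stage achieves distortion $2$ whenever no group has more than half of the weight. For one facility and two equally weighted groups, keeping the draws private forces distortion at least $7/3$.
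- **Arbitrary depth (main result).** With uniform weights and a shared random seed, the optimal distortion is exactly $2$ on every tree whose root has at least three children. Each unit simply forwards an order statistic of the nominations it receives.
- **An exponential separation.** On complete trees of height $h$ and large degree, deterministic strategyproof mechanisms have distortion at least $2^{h+2}-1-\epsilon$ for one facility and $4(\sqrt5-1)^h-1-\epsilon$ for two.

**Table 1.** Bounds on the distortion, for every $q\ge1$. Upper bounds use correlated lotteries and are universally strategyproof.

| Mechanisms and trees | Lower bound | Upper bound |
|---|---|---|
| Randomized; height $1$; relative weights $\le1/2$ | $2$ [Theorem 2] | $2$ [Theorem 3] |
| Randomized; any height; uniform weights; root degree $\ge3$ | $2$ [Theorem 2] | $2$ [Theorem 6] |
| Randomized; any height; uniform weights; root degree $2$ | $2$ [Theorem 2] | $50/23$ [Theorem 6] |
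| Randomized; any height; relative weights $\le1/5$ | $2$ [Theorem 2] | $2$ [Theorem 7] |
| Deterministic; supremum over uniformly weighted trees of height $h$ | $4\sec^h\frac{\pi}{2^q+1}-1$ [Theorem 5] | – |

The upper bounds come from viewing a quantile as a rounding operation. A random offset makes the law of the rounding error independent of the reports, and the next unit can compensate for the offset through its own choice of quantile. We show that this can be repeated along a whole tree, although each unit may only forward a nomination it has received. The outcome then has exactly the law of a random quantile of the entire population, with an error variance that is bounded independently of the depth.

### 1.2 Related work

**Constrained facility location.** Feldman, Fiat and Golomb [9] proved that $2$ is the optimal randomized strategyproof ratio for one facility on the line in the centralized setting. Their Spike mechanism selects a random quantile of all votes, with distribution function $p/(2(1-p))$ for $p\le1/2$. This function is our benchmark, and our Lemma 1 and Theorem 2 extend their bounds to $q$ facilities. Gruszecki and Anshelevich [10] study the centralized rule that opens the candidate locations nearest to the median agent.

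**Distributed facility location.** Tight deterministic two-stage bounds are known for one facility [4, 5], for ordinal rules on the line [6], and for two facilities at reported locations [8]. The closest randomized result we know is that of Abam et al. [7], for a single winner in general metric spaces. They show that a random dictator in each group, followed by a uniformly random group, has distortion at most $3-2/(kn^*)$, where $n^*$ is the largest of the $k$ group sizes. The worst case of random dictatorship tends to $3$ even on the line [9]. Babaioff, Feldman and Tennenholtz [11] found a loss exponential in the depth for hierarchies of strategic mediators. In our model, as in [1], only the agents are strategic.

**Dithering.** Making a rounding error independent of the input through a known random offset is the classical technique of subtractive dithering [12]. It has been used for one-bit estimation [13] and to reproduce a prescribed noise at an aggregator [14]. We take this idea from that literature.

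## 2. Preliminaries

Each agent $i$ has a private location $x_i\in\mathbb R$ and belongs to one group. Group $d$ has $n_d\ge1$ members. The candidate locations form a multiset $A=\{a_1\le\dots\le a_m\}$ with $m\ge q$. A *facility location profile* is a vector $\mathbf w\in\mathbb R^q$ that uses no point more often than it occurs in $A$. An agent at $x$ has cost $c(x,\mathbf w)=\max_j|x-w_j|$.

A *hierarchy* is a finite rooted tree of height $h\ge1$ whose leaves are the groups and whose other nodes have at least two children each. Its nodes are called *units*, and its root is denoted by $*$. Each unit $v\ne*$ has a *relative weight* $\omega_v>0$, and the relative weights of siblings sum to $1$. The weights are *uniform* if siblings have equal weights. Let $W_v$ be the product of the relative weights on the path from the root to $v$. An agent $i$ in group $d$ has weight $W_i=W_d/n_d$.

**Distributed Mechanism.** In a deterministic distributed mechanism, each unit has a rule that selects a facility location profile, called its *representative*.

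- A group selects its representative from the reports of its members alone.
- Any other unit sees only the representatives of its children, and may use only locations that occur in them.

The output is the representative of the root. Rules may depend on the public data ($A$, the hierarchy and the group sizes), and they may differ between units.

A *randomized distributed mechanism* is a lottery over deterministic ones, drawn independently of the reports. Thus the rules of different units may be correlated, and two groups with identical reports may receive different representatives in a given draw. Information about the reports travels only through representatives.

**Social Objective.** We minimize
$$AoA(\mathbf w)=\sum_iW_i\,c(x_i,\mathbf w).$$
For uniform weights this is the Average-of-Average cost, iterated along the tree. For weights proportional to population it is the average cost of all agents.

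**Strategyproofness.** A deterministic mechanism is *strategyproof* if no agent can lower her cost by misreporting, whatever the others report. A lottery over such mechanisms is *universally strategyproof*. The weaker property of *strategyproofness in expectation* asks only that no agent can lower her expected cost.

**Distortion.** The distortion of $M$ on a weighted hierarchy is the least $\rho$ such that $\mathbb E[AoA(M(\mathbf x))]\le\rho\min_{\mathbf w}AoA(\mathbf w)$ for all candidate multisets, group sizes and location profiles $\mathbf x$.

For $1\le j\le m-q+1$, *window* $j$ is the profile $(a_j,\dots,a_{j+q-1})$. Its endpoints are $\ell_j=a_j$ and $r_j=a_{j+q-1}$, and its cost to an agent is $c(x,j)=\max\{x-\ell_j,r_j-x\}$. Some window is optimal, because the interval spanned by any profile contains a window.

The points $\mu_j=(\ell_j+r_{j+1})/2$, for $j\le m-q$, are nondecreasing and satisfy
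$$
\begin{aligned}
x\le\mu_j&\ \Longrightarrow\ 0\le c(x,j+1)-c(x,j)\le r_{j+1}-r_j,\\
x\ge\mu_j&\ \Longrightarrow\ 0\le c(x,j)-c(x,j+1)\le \ell_{j+1}-\ell_j.
\end{aligned}\tag{1}
$$
Indeed, if $x\le\mu_j$, then $r_{j+1}-x$ is the largest of the four terms defining the two costs, while $c(x,j)\ge r_j-x$. The second line is symmetric. Hence $J(x)=1+|\{j:\mu_j<x\}|$ is a best window for $x$, and $J(x)>j$ exactly when $x>\mu_j$.

The following class adapts the $(\alpha,\beta)$-Quantile Mechanisms of [1] to hierarchies.

***Quantile Mechanism with thresholds $\tau_v\in(0,1]$***

- Step 1. Group $d$ selects window $J_d$, the largest $j$ such that at least a $\tau_d$ fraction of its members have $J(x_i)\ge j$.
- Step 2. From the bottom up, every other unit $v$ selects window $J_v$, the largest $j$ such that its children $u$ with $J_u\ge j$ have total relative weight at least $\tau_v$.

In Step 2, $J_v$ is the window of one of the children, so the mechanism is distributed.

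Given numbers $p_d\in[0,1]$ for the groups, define recursively
$$
b_d=\mathbf 1[p_d\ge\tau_d],\qquad b_v=\mathbf 1\Big[\sum_u\omega_ub_u\ge\tau_v\Big],\qquad p_v=\sum_u\omega_up_u,\tag{2}
$$
where $u$ ranges over the children of $v$. If $p_d$ is the fraction of group $d$ with $x_i>\mu_j$, then $b_v=\mathbf 1[J_v>j]$ for every unit $v$.

**Theorem 1.** *Every Quantile Mechanism is strategyproof. Moreover, no coalition can misreport so that all its members strictly gain.*

*Proof.* Suppose that a coalition moves the output from $j$ to $j'>j$. Then $\mathbf 1[J_*>j]$ changes from $0$ to $1$. By (2), this bit is nondecreasing in the bits $\mathbf 1[x_i>\mu_j]$. So some member has true location $x_i\le\mu_j$, and (1) gives $c(x_i,j')\ge c(x_i,j)$. The case $j'<j$ is symmetric. ∎

A lottery over Quantile Mechanisms has *response* $F$ if $\Pr[b_*=1]=F(p_*)$ for every choice of the numbers $p_d$. This is a strong requirement: the probability must not depend on how the total $p_*$ is spread over the tree.

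**Lemma 1.** *Suppose that a lottery has response $F$, with $F(1-p)=1-F(p)$ and $(1-p)F(p)\le\gamma p$ for all $p\in[0,1]$. Then its distortion is at most $1+2\gamma$.*

*Proof.* Let $C_j$ be the objective value of window $j$, let $o$ be an optimal window, and let $P_j$ be the total weight of the agents with $x_i>\mu_j$. Since $\Pr[J_*>j]=F(P_j)$,
$$
\mathbb E[C_{J_*}]-C_o=\sum_{j\ge o}F(P_j)(C_{j+1}-C_j)+\sum_{j<o}F(1-P_j)(C_j-C_{j+1}).
$$
By (1), $C_{j+1}-C_j\le(1-P_j)(r_{j+1}-r_j)$. The first sum is therefore at most
$$
\gamma\sum_{j\ge o}P_j(r_{j+1}-r_j)=\gamma\sum_{i:J(x_i)>o}W_i\,(r_{J(x_i)}-r_o).
$$
If $J=J(x_i)>o$, then $x_i>\mu_{J-1}\ge(\ell_o+r_J)/2$. Hence
$$r_J-r_o\le r_J-\ell_o\le2(x_i-\ell_o)\le2c(x_i,o).$$
So the first sum is at most $2\gamma\sum_{i:J(x_i)>o}W_ic(x_i,o)$. Symmetrically, the second is at most $2\gamma\sum_{i:J(x_i)<o}W_ic(x_i,o)$. Together they are at most $2\gamma C_o$. ∎

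For log-concave responses, the hypothesis of Lemma 1 is governed by the density at $1/2$.

**Lemma 2.** *Let $\lambda\ge1$, $p_0\in[0,1/4]$ and $G(p)=p/(\lambda-2(\lambda-1)p)$. Let $F$ be a distribution function with $F(1/2)=1/2$ and $F(p_0)\le G(p_0)$. Suppose that on $[p_0,1-p_0]$ it has a log-concave density $f$, symmetric about $1/2$, with $f(1/2)=\lambda$. Then:*

*(a) $F\le G$ on $[p_0,1/2]$.*

*(b) If $\lambda\le2$, then $(1-p)F(p)\le p/\lambda$ on $[p_0,1]$.*

*Proof.* (a) The derivative $G'(p)=\lambda/(\lambda-2(\lambda-1)p)^2$ is log-convex, and $G'(1/2)=\lambda$. Thus $\log f-\log G'$ is concave, and the points of $[p_0,1/2]$ where $f\ge G'$ form an interval containing $1/2$. So $F-G$ is first nonincreasing and then nondecreasing. It is nonpositive at both endpoints, and hence throughout.

(b) For $p\le1/2$, use (a) and $\lambda(1-p)\le\lambda-2(\lambda-1)p$. For $1/2\le p\le3/4$, we have $f\le f(1/2)\le2$, so
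$$(1-p)F(p)\le(1-p)\left(2p-\tfrac12\right)=\tfrac p2-\tfrac12(2p-1)^2\le\tfrac p\lambda.$$
For $p\ge3/4$, use $1-p\le p/2$. ∎

**Notation.** We write $\{y\}=y-\lfloor y\rfloor$. Thresholds are related to rounding by
$$
\lfloor y+p\rfloor-\lfloor y\rfloor=\mathbf 1[p\ge1-\{y\}]\qquad(y\in\mathbb R,\ p\in[0,1]).\tag{3}
$$
The symbols $U,U_1,U_2,\dots$ denote independent uniform variables on $[-1/2,1/2]$. The variable $\xi$ is independent of them and uniform on $[-s,s]$, with $\xi=0$ if $s=0$. A nonzero finite sum $Z$ of independent centered uniform variables has a symmetric log-concave density $f_Z$, since convolution preserves log-concavity [16]. In particular, $f_Z$ is maximal and continuous at $0$.

## 3. Average-of-Average cost in two stages

In this section we show that the optimal two-stage distortion is $2$ when no group has more than half of the weight. We begin with the lower bound, which holds on every hierarchy.

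All our lower bounds use the multiset with $q$ copies of $0$ and $q$ copies of $1$, as in [1]. Let $\mathbf 0$ and $\mathbf 1$ be the profiles with all facilities at $0$ and at $1$, respectively. Fix a small $\varepsilon>0$. A location profile is *binary* if every agent is either *left*, at $1/2-\varepsilon$, or *right*, at $1/2+\varepsilon$.

**Lemma 3.** *Let $M$ be strategyproof in expectation with finite distortion $\rho$. Consider a binary profile whose right agents have total weight $p$. Let $C=p(1/2+\varepsilon)$, and let $Q$ be the probability that the output is not $\mathbf 0$. Then*
$$Q(1-2C)\le(\rho-1)C.$$
*The mirror statement holds for $\mathbf 1$.*

*Proof.* We may assume $C\le1/2$. A left agent pays $1/2-\varepsilon$ for $\mathbf 0$ and $1/2+\varepsilon$ for any other output. Move the left agents to $0$ one at a time. By strategyproofness, no move increases the probability of $\mathbf 0$. In the final instance, $\mathbf 0$ has objective value $C$, and every other output has value at least $(1-p)+p(1/2-\varepsilon)=1-C$. Hence $C+Q(1-2C)\le\rho C$. ∎

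**Theorem 2.** *On every weighted hierarchy, every mechanism that is strategyproof in expectation has distortion at least $2$, even if it is not distributed.*

*Proof.* Take groups of even size, each with half of its members left and half right. One of $\mathbf 0$ and $\mathbf 1$ has probability at most $1/2$. Apply Lemma 3 or its mirror statement with $p=1/2$ and $Q\ge1/2$, and let $\varepsilon\to0$. ∎

The matching mechanism for height $1$ has a parameter $s$ that depends only on the weights.

***Balanced Quantile Mechanism***

- Step 1. Each group $d$ independently draws $\alpha_d$ uniformly from $[0,1)$, uses the threshold $\tau_d=1-\alpha_d$, and discloses $\alpha_d$.
- Step 2. The root draws $\xi$, computes $\beta=\{\xi-\sum_d\omega_d\alpha_d\}$, and uses the threshold $\tau_*=1-\beta$.

Thus each group nominates the best window of its $\alpha_d$-quantile agent, who is a uniformly random member. The root takes the weighted $\beta$-quantile of the nominations.

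**Theorem 3.** *Suppose that $h=1$ and $\omega_d\le1/2$ for all $d$. For a suitable $s\in[0,1/4]$, the Balanced Quantile Mechanism is universally strategyproof and has distortion $2$.*

*Proof.* Universal strategyproofness follows from Theorem 1. Put
$$Z=\sum_d\omega_d\left(\tfrac12-\alpha_d\right),\qquad X=\xi+Z,\qquad V=\tfrac12+X.$$
Then $\beta=\{V\}$, and $\beta$ is continuously distributed and symmetric about $1/2$. Let $F$ be its distribution function.

We first show that $F$ is the response. By (3), $b_d=\lfloor p_d+\alpha_d\rfloor$ and $b_*=\lfloor V+B\rfloor-\lfloor V\rfloor$, where $B=\sum_d\omega_db_d$. Now
$$V+B=p_*+1+\xi-\sum_d\omega_d\{p_d+\alpha_d\}.$$
The variables $\{p_d+\alpha_d\}$ are independent and uniform on $[0,1)$, so $V+B$ has the law of $V+p_*$. Therefore
$$\Pr[b_*=1]=\mathbb E\lfloor V+p_*\rfloor-\mathbb E\lfloor V\rfloor=\Pr[\beta\ge1-p_*]=F(p_*).$$

To choose $s$, we use a theorem of Proschan [15]. It states that if $Y_1,\dots,Y_k$ are i.i.d. with a symmetric log-concave density, and a probability vector $\omega$ is majorized by a probability vector $\omega'$, then $|\sum_d\omega_dY_d|$ is stochastically at most $|\sum_d\omega'_dY_d|$.

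Our weights are majorized by $(1/2,1/2,0,\dots,0)$. So $|Z|$ is stochastically at most $|T|$, where $T=(U_1+U_2)/2$ has density $(2-4|t|)^+$. In particular, $f_Z(0)\ge2$. The value $f_X(0)=\Pr[|Z|\le s]/(2s)$ is continuous in $s$, equals $f_Z(0)$ at $s=0$, and is at most $2$ at $s=1/4$. Fix $s\in[0,1/4]$ with $f_X(0)=2$. Then $|X|\le3/4$.

By Lemma 1 and Theorem 2, it remains to prove that $(1-p)F(p)\le p/2$.

**Case 1: $p\le1/4$.** Let $I=[1/2-p,1/2+p]$. By symmetry, $2F(p)=\Pr[|\xi+Z|\in I]$. The function $z\mapsto\Pr[|\xi+z|\in I]$ is even. On $[0,1/2]$ it equals $\Pr[\xi+z\in I]$, which is nondecreasing because $I$ is centered at $1/2$. We may therefore replace $Z$ by $T$ to get $F(p)\le\Pr[\xi+T\in I]$.

For $|t|\le1/4$, the density of $\xi+T$ at $1/2+t$ is $4\,\mathbb E(\xi-t)^+$. By convexity this is largest when $s=1/4$, where it equals $4(1/4-t)^2$. Hence
$$F(p)\le\int_{-p}^p4\left(\tfrac14-t\right)^2dt=\frac p2+\frac{8p^3}3\le\frac p{2(1-p)}.$$
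The last inequality follows from $16p(1-p)\le3$.

**Case 2: $p\ge1/4$.** Since $X$ is symmetric and $|X|\le3/4$, we have $F(p)=\Pr[X\le p-1/2]$ on $[1/4,3/4]$. By Case 1, Lemma 2(b) applies with $\lambda=2$ and $p_0=1/4$. ∎

The disclosed numbers $\alpha_d$ say nothing about the reports. Nevertheless, at least for one facility, they cannot be withheld.

**Theorem 4.** *Let $q=1$ and $h=1$, with two groups of equal weight. If the rules of the three units are drawn independently, then any distributed mechanism that is strategyproof in expectation has distortion at least $7/3$.*

*Proof.* Suppose that $\rho<7/3$. Give each group two agents, and write $(p_1,p_2)$ for the fractions of right agents in a binary profile. For small $\varepsilon$, Lemma 3 shows that the probability of output $1$ is zero when $p_*=0$, below $2/9$ when $p_*=1/4$, and below $2/3$ when $p_*=1/2$. The mirror bounds hold for output $0$.

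Let $g_d$ be the probability that the root selects $1$ when only group $d$ nominates $1$. Suppose that group 1 nominates $1$ with positive probability when $p_1=0$. The profile $(0,0)$ then forces $g_1=0$, and forces group 2 to nominate $0$ surely when $p_2=0$. So the output on $(1,0)$ is surely $0$, a contradiction. By symmetry, every unanimous group nominates its own side. The profiles $(1,0)$ and $(0,1)$ now give $g_1,g_2\in(1/3,2/3)$.

Let $f$ be the probability that group 1 nominates $1$ on a fixed split profile. The profiles $(1/2,0)$ and $(1/2,1)$ give $fg_1<2/9$ and $(1-f)(1-g_2)<2/9$. Thus $1/g_1+1/(1-g_2)>9/2$. Adding the same inequality with the groups exchanged yields
$$\frac1{g_1(1-g_1)}+\frac1{g_2(1-g_2)}>9.$$
Each term is below $9/2$, a contradiction. ∎

## 4. Average-of-Average cost in hierarchies

We now allow arbitrary height. We first show that deterministic mechanisms can lose a constant factor at every level. We then construct a lottery whose distortion does not grow with the height.

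**Theorem 5.** *Fix $q,h\ge1$ and $\epsilon>0$. For all sufficiently large $k$, every deterministic strategyproof distributed mechanism on the complete $k$-ary hierarchy of height $h$ with uniform weights has distortion at least*
$$4\sec^h\!\Big(\frac{\pi}{2^q+1}\Big)-1-\epsilon .$$

*Proof.* Give each group $k$ agents and consider binary profiles. There are $L=2^q$ possible representatives. Put $\phi=\pi/(L+1)$.

For a binary profile $\mathbf x$ of the agents below a unit $v$, let $p_v(\mathbf x)$ be the fraction of right agents. To a pair $(\mathbf x,\mathbf x')$ associate the point $(p_v(\mathbf x),1-p_v(\mathbf x'))$. We define two finite sets of such points.

- $R_v$ comes from the pairs on which $v$ receives the same input, meaning the same reports or the same representatives of its children.
- $S_v$ comes from the pairs on which $v$ selects the same representative.

If we pick one point of $S_u$ for each child $u$ of $v$, then their average lies in $R_v$.

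Call a set *$(\sigma,\eta)$-good* if, for every $t>0$, it contains a point that is coordinatewise at most $(\sigma t+\eta,\sigma/t+\eta)$. For a group, $R_d$ consists of the points $(i/k,1-i/k)$. It is $(1/2,1/k)$-good because $t/2+1/(2t)\ge1$.

We claim that if $R_u$ is $(\sigma,\eta)$-good for all children $u$ of $v$, then $R_v$ is $(\sigma',\eta+k^{-1/2})$-good, where $\sigma'=\sigma\cos\phi$.

**(Pigeonhole step)** Fix a child $u$ and $t>0$. Define
$$y_i=\sigma\frac{\sin i\phi}{\sin(i+1)\phi}\quad(0\le i<L),\qquad z_i=\sigma\frac{\sin(i+1)\phi}{\sin i\phi}\quad(0<i\le L).$$
Then $y_0=z_L=0$ and $y_i+z_{i+1}=2\sigma'$. The sequence $z_i=\sigma(\cos\phi+\sin\phi\cot i\phi)$ is decreasing.

For $0<i<L$ we have $y_iz_i=\sigma^2$. So there is a pair $(\mathbf x_i,\mathbf x_i')$ that gives $u$ the same input and whose point is at most $(y_it+\eta,z_i/t+\eta)$. Let $\mathbf x_0=\mathbf x'_0$ be the all-left profile and $\mathbf x_L=\mathbf x'_L$ the all-right profile.

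Each of these $L+1$ pairs yields a single representative of $u$, so two indices $i<j$ yield the same one. The pair $(\mathbf x_i,\mathbf x'_j)$ then gives a point $(y,z)\in S_u$ with
$$
(y-\eta)/t+(z-\eta)t\le y_i+z_j\le2\sigma'.\tag{4}
$$

**(Averaging step)** Fix $t'>0$. Suppose that the convex hull of $S_u$ has no point at most $(\sigma't'+\eta,\sigma'/t'+\eta)$. Then a nonzero nonnegative linear functional is strictly larger on all of $S_u$ than at this point. Since $S_u$ is finite, we may perturb and scale its coefficients to the form $(1/t,t)$. Every $(y,z)\in S_u$ then satisfies
$$(y-\eta)/t+(z-\eta)t>\sigma'(t'/t+t/t')\ge2\sigma',$$
contrary to (4).

So each $S_u$ carries a distribution with mean at most $(\sigma't'+\eta,\sigma'/t'+\eta)$. Sample these $k$ distributions independently. All points lie in $[0,1]^2$, so the average has expected squared distance at most $1/(2k)$ from its mean. Some outcome is within $k^{-1/2}$ of the mean, which proves the claim.

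By induction, and taking $t=1$ at the root, there are profiles $\mathbf x,\mathbf x'$ with the same output such that $p_*(\mathbf x)$ and $1-p_*(\mathbf x')$ are both at most
$$\delta=\tfrac12\cos^h\phi+(h+1)k^{-1/2}.$$
This output differs from at least one of $\mathbf 0$ and $\mathbf 1$. Lemma 3 with $Q=1$ gives $\rho\ge1/(\delta(1/2+\varepsilon))-1$. Taking $k$ large and $\varepsilon$ small completes the proof. ∎

For $q=h=1$ this recovers the bound of $7$ from [4].

We next present the main mechanism, for uniform weights. It has a parameter $s\ge0$ that depends only on the tree. Its first three steps do not use the reports.

***Carry Mechanism***

- Step 1. Set $\theta_*=1/2+\xi$ and proceed from the top down. If $v$ has children $u_1,\dots,u_k$, draw $\theta_{u_1},\dots,\theta_{u_{k-1}}$ independently and uniformly from $[0,1)$, and set
$$\theta_{u_k}=k\theta_v+\frac{k-1}2-\sum_{i<k}\theta_{u_i}.$$
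- Step 2. Proceed from the bottom up. For a group, set $\kappa_d=\theta_d$. For a unit $v$ with $k$ children, set $\kappa_v=\frac1k\sum_u\lfloor\kappa_u\rfloor$.
- Step 3. If $\lfloor\kappa_*\rfloor\ne0$, discard all draws and return to Step 1.
- Step 4. Run the Quantile Mechanism with thresholds $\tau_v=1-\{\kappa_v\}$.

**Theorem 6.** *Consider any $q\ge1$ and any hierarchy with uniform weights. For a suitable $s$, the Carry Mechanism is universally strategyproof and has distortion*

- *exactly $2$ if the root has at least three children;*
- *at most $50/23$ if the root has two children.*

The proof uses three lemmas. Define error variables by $Z_d=0$ for a group and, for a unit $v$ with $k$ children,
$$
Z_v=\frac1k\Big(\sum_uZ_u+U_1+\dots+U_{k-1}\Big),\tag{5}
$$
where all summands are independent. Their laws depend only on the tree. The first lemma shows that an entire subtree acts as a single rounding operation with error $Z_v$.

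**Lemma 4.** *Omit Step 3, fix any numbers $p_d\in[0,1]$, and put $H_v=\lfloor\kappa_v\rfloor+b_v$. If the offsets below $v$ are generated from $\theta_v=\theta$, then $H_v$ has the law of $\lfloor p_v+\theta+Z_v\rfloor$.*

*Proof.* By (2) and (3),
$$H_d=\lfloor p_d+\theta_d\rfloor,\qquad H_v=\Big\lfloor\kappa_v+\frac1k\sum_ub_u\Big\rfloor=\Big\lfloor\frac1k\sum_uH_u\Big\rfloor.$$
The first identity proves the lemma for groups.

Let $v$ have children $u_1,\dots,u_k$, and write $\theta_i=\theta_{u_i}$. Given these offsets, the $k$ subtrees are generated independently. By induction, $(H_{u_i})_i$ has the joint law of $(\lfloor y_i+\theta_i\rfloor)_i$, where $y_i=p_{u_i}+Z_{u_i}$ and the $Z_{u_i}$ are independent of one another and of the offsets.

For $i<k$, put $U_i=1/2-\{y_i+\theta_i\}$. Conditionally on $(y_1,\dots,y_k)$, these variables are independent and uniform on $[-1/2,1/2]$. They are therefore also independent of the $Z_{u_i}$.

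For $i<k$, the term $\lfloor y_i+\theta_i\rfloor=y_i+\theta_i+U_i-1/2$ is an integer, so it can be moved inside the last floor. By the definition of $\theta_k$,
$$
\sum_{i\le k}\lfloor y_i+\theta_i\rfloor=\Big\lfloor\sum_{i\le k}y_i+k\theta+\sum_{i<k}U_i\Big\rfloor=\lfloor k(p_v+\theta+Z_v)\rfloor .
$$
The lemma follows from the identity $\lfloor\lfloor ky\rfloor/k\rfloor=\lfloor y\rfloor$. ∎

Consequently, before Step 3 and with $Z=Z_*$ independent of $\xi$,
$$
\lfloor\kappa_*\rfloor+b_*\ \text{ has the law of }\ \lfloor p_*+\tfrac12+\xi+Z\rfloor\quad\text{for all }(p_d).\tag{6}
$$

**Lemma 5.** *Suppose that for every $s\ge0$ a random Quantile Mechanism and a number $\kappa_*$, drawn jointly without seeing the reports, satisfy (6). Here $Z$ is a fixed nonzero finite sum of independent centered uniform variables. Then for some $s$, the lottery conditioned on $\lfloor\kappa_*\rfloor=0$ has distortion at most $1+2/\min\{2,f_Z(0)\}$.*

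*Proof.* Put $K=\lfloor\kappa_*\rfloor$ and $V=1/2+\xi+Z$. When all $p_d$ are zero, $b_*=0$. So (6) shows that $K$ has the law of $\lfloor V\rfloor$, and $\Pr[K=0]=\Pr[0\le V<1]>0$. For general $(p_d)$, since $b_*\in\{0,1\}$,
$$\Pr[K=0,\ b_*=1]=\Pr[K+b_*\ge1]-\Pr[K\ge1]=\Pr[1-p_*\le V<1].$$
By symmetry, the conditioned lottery has response $F(p)=\Pr[V\le p\mid0\le V\le1]$.

This distribution has a symmetric log-concave density on $[0,1]$. Its value at $1/2$ is its maximum, and equals
$$\lambda(s)=\frac{f_{\xi+Z}(0)}{\Pr[|\xi+Z|\le1/2]}\ge1.$$
The function $\lambda$ is continuous on $[0,\infty)$, and $\lambda(0)\ge f_Z(0)$. Since $Z$ is bounded, $\lambda(s)=1$ for large $s$. Choose $s$ with $\lambda(s)=\min\{2,\lambda(0)\}$. Now apply Lemma 2(b) with $p_0=0$, and then Lemma 1 with $\gamma=1/\lambda(s)$. ∎

It remains to show that the accumulated error stays concentrated at every depth.

**Lemma 6.** *If the root has $k\ge3$ children, then $f_{Z_*}(0)>2$. If $k=2$, then $f_{Z_*}(0)\ge46/27$.*

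*Proof.* Write $\nu(R)=12\operatorname{Var}(R)$. We first show that $\nu(Z_v)\le1/2$ for all $v$. This is clear for groups. If $v$ has $k\ge2$ children, then (5) and induction give
$$
\nu(Z_v)\le\frac{k/2+k-1}{k^2}=\frac{3k-2}{2k^2}\le\frac12.\tag{7}
$$

By Khinchin's theorem [16], a symmetric unimodal variable $R$ has the law of $YU$ for some $Y\ge0$ independent of $U$. Then $\nu(R)=\mathbb EY^2$, and
$$
f_R(0)\ge\frac1{\sqrt{\nu(R)}},\qquad \mathbb E|R|\le\frac{\sqrt{\nu(R)}}4,\qquad\Pr\left[|R|>\tfrac14\right]\le\frac{16}{27}\nu(R).\tag{8}
$$
The first bound, for $R$ with a density, follows from $f_R(0)=\mathbb E[1/Y]$ and Jensen's inequality. The second follows in the same way from $\mathbb E|R|=\mathbb EY/4$. The third follows from $(1-\frac1{2y})^+\le\frac{16}{27}y^2$ for $y>0$.

**Case 1: $k\ge6$.** By (7), $\nu(Z_*)<3/(2k)\le1/4$. The first bound in (8) gives $f_{Z_*}(0)>2$.

**Case 2: $k\in\{3,4,5\}$.** Write $kZ_*=U_1+U_2+R$, where $\nu(R)\le k/2+k-3$. The density of $U_1+U_2$ is $(1-|t|)^+$, so
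$$f_{Z_*}(0)\ge k(1-\mathbb E|R|)\ge k\Big(1-\tfrac14\sqrt{3k/2-3}\Big).$$
For $k=3,4,5$, this exceeds $2.08$, $2.26$ and $2.34$, respectively.

**Case 3: $k=2$.** Write $Z_*=U_1/2+R$, where $\nu(R)\le1/4$. Then
$$f_{Z_*}(0)=2\Pr\left[|R|\le\tfrac14\right]\ge2\left(1-\tfrac4{27}\right)=\tfrac{46}{27}.\qquad∎$$

*Proof of Theorem 6.* Step 3 conditions on an event of positive probability that does not involve the reports. So the Carry Mechanism is a lottery over Quantile Mechanisms, and it is universally strategyproof by Theorem 1. Lemma 4 gives (6). Lemmas 5 and 6 then bound the distortion by $2$ if $k\ge3$, and by $1+27/23=50/23$ if $k=2$. The first bound is tight by Theorem 2. ∎

A variant handles unequal weights, such as weights proportional to population, provided that they are not too concentrated.

**Theorem 7.** *On every weighted hierarchy with $\sum_{v\ne*}W_v^2\le1/4$, some universally strategyproof distributed mechanism has distortion $2$. The condition holds at any height if all relative weights are at most $1/5$.*

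*Proof.* Modify Steps 1 and 2 of the Carry Mechanism as follows. Keep $\theta_*=1/2+\xi$, and draw all other $\theta_v$ independently and uniformly from $[0,1)$. Set $\kappa_d=\theta_d$ and
$$\kappa_v=\theta_v+\sum_u\omega_u\left(\lfloor\kappa_u\rfloor-\theta_u+\tfrac12\right).$$
By (3), $H_v=\lfloor\kappa_v\rfloor+b_v$ equals $\lfloor\theta_v+e_v\rfloor$, where $e_d=p_d$ and $e_v=\sum_u\omega_u(H_u-\theta_u+1/2)$.

The number $e_v$ depends only on offsets strictly below $v$. Revealing the offsets from the bottom up shows that, before Step 3, the variables $U_v=1/2-\{\theta_v+e_v\}$ for $v\ne*$ are independent, uniform, and independent of $\xi$.

Since $e_v=\sum_u\omega_u(e_u+U_u)$, statement (6) holds with $Z=\sum_{v\ne*}W_vU_v$. Here $\nu(Z)\le1/4$, so $f_Z(0)\ge2$ by (8). Lemma 5 and Theorems 1 and 2 give the first assertion.

For the second, the weights $W_v$ at depth $j$ sum to at most $1$ and are each at most $5^{-j}$. Hence $\sum_{v\ne*}W_v^2\le\sum_{j\ge1}5^{-j}=1/4$. ∎

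**Remark (no candidate constraints).** Suppose that one facility may be placed anywhere on the line, where the tight deterministic strategyproof two-stage bound is $3$ [4]. With uniform weights and root degree $k$, applying the Carry Mechanism with $s=0$ directly to the reported points gives distortion at most $1+\sqrt{3/(2k)}$ at any height.

To see this, let $p=p(y)$ be the weight of the agents to the right of $y$. The expected cost is $\int\big(p+(1-2p)F(p)\big)\,dy$, and the optimum is $\int\min\{p,1-p\}\,dy$. Lemma 2(a) gives $(1-2p)F(p)\le p/\lambda(0)$ for $p\le1/2$, and the range $p\ge1/2$ is symmetric. Finally, $\lambda(0)\ge\sqrt{2k/3}$ by (7) and (8).

## 5. Conclusions and Future Work

For the Average-of-Average cost with uniform weights, correlated lotteries remove the worst-case price of distribution in constrained facility location on the line. This holds for every number of facilities, in the two-stage model and in every hierarchy whose root has at least three children. Deterministic strategyproof mechanisms can instead be forced to lose a factor exponential in the height.

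Several questions remain open. For deep hierarchies whose root has two children, we have only placed the optimum between $2$ and $50/23$. We have not determined the optimum for highly unequal weights, or for lotteries that are kept private. Finally, our analysis does not address the three maximum-based objectives of [1], or metric spaces other than the line.
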